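\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\Ncal}{{\mathcal N}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Concentration of the eigenvalue distribution of non-Hermitian matrices with i.i.d.\ rows under a moment bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider square random matrices with independent and identically distributed rows, and assume only that the norm of a row has a bounded moment of some positive order. The entries within a row may be dependent, discrete, sparse or degenerate. We prove that the empirical distribution of the complex eigenvalues concentrates around its mean, and that Girko's Hermitization gives its limit whenever the singular value distributions of the shifted matrices converge. The results hold in probability and come without a rate.
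\end{abstract}

\section{Introduction}

This paper concerns the eigenvalues of an $n\times n$ matrix $X$ whose rows are independent copies of one random vector $x$. Under the single assumption that $\E|x|^p$ stays bounded for some $p>0$, we show that the empirical eigenvalue distribution of $X$ is asymptotically non-random, and that it is determined by the singular value distributions of the matrices $X-z$, $z\in\C$; see Theorem~\ref{main}. Both facts follow from a bound on small singular values, Theorem~\ref{ui}. For such matrices we deduce the circular law from a law of large numbers for quadratic forms in $x$, with no rate required; see Theorem~\ref{circ}. The examples cover rows drawn from linear codes, directed graphs of bounded mean degree, and heavy-tailed entries.

Guntuboyina and Leeb~\citep{GL} proved that the \emph{singular value} distribution of a matrix with independent rows concentrates, whatever the dependence within the rows. Their proof uses that one row can move the distribution function by at most $1/n$. Eigenvalues have no such stability, as one entry can move all of them. Girko's method~\citep{Gir} expresses eigenvalues through singular values, but it requires control of the very small singular values of $X-z$; see the survey of Bordenave and Chafa\"\i~\citep{BC}.

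This control has been obtained separately for each class of models. For independent entries, Tao and Vu~\citep{TV} treated finite variance, and Bordenave, Caputo and Chafa\"\i~\citep{BCC} treated heavy tails with a bounded density. Rudelson and Tikhomirov~\citep{RT} handled sparse matrices with diverging mean degree. Sah, Sahasrabudhe and Sawhney~\citep{SSS1,SSS2} settled Bernoulli matrices with bounded mean degree and simplified the diverging case. For variance profiles, see Han and Song~\citep{HS}. With dependence inside the rows, the circular law is known for log-concave rows (Adamczak~\citep{Ad1,Ad2}), for random Markov matrices~\citep{BCC2}, and for sign matrices with given row sums (Nguyen and Vu~\citep{NV}); see also Connell and Patel~\citep{CP}. These proofs use anti-concentration or expansion properties of the model at hand. We assume no property of this kind, and we know of no earlier result for an arbitrary row distribution.

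Our substitute for anti-concentration is that the content of a row is independent of its position. The idea of inserting the last rows gradually, while following the small singular values, is taken from \citep{SSS1,SSS2}. Appending random unit rows, as in Lemma~\ref{pin}, resembles the pinning used in \citep{CO} to compute ranks. The final concentration step is that of \citep{GL}, and rests on McDiarmid's inequality~\citep{McD}.

\section{Results}

For a complex $n\times n$ matrix $A$ with eigenvalues $\lambda_1,\dots,\lambda_n$ and singular values $s_1(A)\geq\dots\geq s_n(A)$, put
$$
\mu_A=\frac1n\sum_{j=1}^n\delta_{\lambda_j},\qquad \nu_A=\frac1n\sum_{j=1}^n\delta_{s_j(A)}.
$$
We write $\mu(f)=\int f\,d\mu$, $|\cdot|$ for the Euclidean norm, $e_1,\dots,e_n$ for the unit row vectors, and $dz$ for area. Unless stated otherwise, $X$ is an $n\times n$ matrix whose rows $x_1,\dots,x_n$ are independent copies of a random row vector $x\in\C^n$. The law of $x$ may depend on $n$ in any way, subject to
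\begin{equation}\label{mom}
\E|x|^p\leq K\qquad\text{for constants $p>0$ and $K<\infty$.}
\end{equation}
Any normalization is thus included in $x$.

\begin{theorem}\label{main}
Let $X$ have i.i.d.\ rows satisfying \eqref{mom}, and let $n\to\infty$.
\begin{enumerate}
\item[(i)] For each bounded continuous $f:\C\to\R$ and each $\epsilon>0$,
$$
\P\big(|\mu_X(f)-\E\mu_X(f)|\geq\epsilon\big)\to0.
$$
\item[(ii)] Suppose that $\E\nu_{X-z}$ converges weakly to some $\nu_z$ for almost every $z\in\C$. Then $\mu_X$ converges weakly in probability to the probability measure $\mu$ determined by
$$
\int\log|z-\lambda|\,d\mu(\lambda)=\int\log s\,d\nu_z(s)\qquad\text{for almost every }z.
$$
\end{enumerate}
\end{theorem}

Since the law of $x$ is arbitrary, the convergence in (i) is uniform over all laws that satisfy \eqref{mom}. Unlike the inequalities in \citep{GL}, it comes with no rate. A second difference is that our rows have a common law. The next example shows that this cannot be dropped.

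\begin{example}
Let the rows of $X$ be $e_2,\dots,e_n,\xi e_1$, where $\xi$ is uniform on $\{0,1\}$. They are independent and bounded. With probability $1/2$ all eigenvalues vanish, and otherwise they are the $n$-th roots of unity.
\end{example}

Nor can independence be weakened to exchangeability.

\begin{example}\label{perm}
Let $X$ consist of the rows of $\mathrm{diag}(0,1,\dots,1)$ in uniformly random order. The multiplicity of the eigenvalue $0$ is the length of the cycle through $1$, which is uniform on $\{1,\dots,n\}$. All other eigenvalues have modulus one.
\end{example}

Theorem~\ref{main} follows from the uniform integrability of the logarithm, which is our main estimate. Here $\log_+=\max(\log,0)$.

\begin{theorem}\label{ui}
Let $X$ have i.i.d.\ rows satisfying \eqref{mom}. Then, for each $R<\infty$,
$$
\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \E\int_{|z|\leq R}\frac1n\sum_{j=1}^n\log_+\frac{\eta}{s_j(X-z)}\,dz=0.
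$$
\end{theorem}

Concentration of quadratic forms is the standard hypothesis for the Mar\v{c}enko--Pastur law with dependent entries; see Bai and Zhou~\citep{BZ} and Yaskov~\citep{Yas}. By Theorem~\ref{ui}, it also gives the circular law.

\begin{theorem}\label{circ}
Let $X$ have i.i.d.\ rows satisfying \eqref{mom}. Suppose that
\begin{equation}\label{qf}
xAx^*-n^{-1}\tr A\to0\quad\text{in probability}
\end{equation}
for every sequence of non-random positive semidefinite matrices $A$ with bounded operator norms. Then $\mu_X$ converges weakly in probability to the uniform distribution on the unit disc.
\end{theorem}

We close the section with three applications.

\begin{example}
Let $\sqrt n\,x$ have $4$-wise independent uniform $\pm1$ entries. Then $xAx^*$ has mean $n^{-1}\tr A$ and variance $O(\|A\|^2/n)$, so Theorem~\ref{circ} applies. One may take a random word of a binary linear code with dual distance at least $5$, which needs only $O(\log n)$ random bits per row.
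\end{example}

\begin{example}
Fix an integer $d\geq1$, and let $X$ be the adjacency matrix of the directed graph in which each vertex independently chooses a uniform set of $d$ out-neighbors. Setting to zero the rows and columns with more than $L$ ones leaves a matrix of norm at most $L$. The expected rank of this change, divided by $n$, is small for large $L$. The moments of the squared singular values of the shifted, truncated matrix are averages of bounded local statistics, so their means converge by local convergence of the graph. Hence $\E\nu_{X-z}$ converges, and $\mu_X$ has a non-random limit in probability by Theorem~\ref{main}(ii). The same reasoning for Bernoulli$(d/n)$ entries, $d>0$, recovers the convergence proved in \citep{SSS1}.
\end{example}

\begin{example}
Let $X$ have i.i.d.\ entries that satisfy the regular variation condition (H1) of \citep{BCC} with index $\alpha\in(0,2)$, normalized as there. Then \eqref{mom} holds for $p<\alpha$, and $\nu_{X-z}$ has a non-random limit by Theorem~1.1 of \citep{BCC}. So $\mu_X$ converges in probability, with no assumption of a density.
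\end{example}

\appendix

\section{Proofs}

Almost all of the work goes into Theorem~\ref{ui}. Suppose that the singular values of $X-z$ below $e^{-t}$ carry a fixed fraction of the log-determinant. A leave-one-out argument shows that the right singular vectors take few values on the support of the left ones. This forces $X$ to be nearly block triangular, with two diagonal blocks that are both far from nilpotent, and i.i.d.\ rows do not allow that. In this way each single scale $t$ is negligible (Section~\ref{single}). A separate argument then sums over the scales (Section~\ref{chain}).

\subsection{Deterministic estimates}

We may assume that $p\leq1$ and $R\geq2$. Put
$$
D=\{1/R\leq|z|\leq R\},\qquad D'=\{1/(2R)\leq|z|\leq2R\}.
$$
The letters $C$ and $c$ denote positive constants. They depend on $p$, $K$, $R$ and, in Sections~\ref{iid} and~\ref{single}, on parameters already fixed. We write $Y_{IJ}$ for a submatrix, with a dot for the full index set, $[Y;A]$ for $Y$ with the rows of $A$ appended, and $E_I$ for the matrix with rows $e_i$, $i\in I$.

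Set $\kappa=1+\log(1+n^{-1}\sum_i|x_i|^p)$, so that $\E\kappa^2\leq C$. Since $\sum_js_j(X)^p\leq\sum_i|x_i|^p$, Jensen's inequality gives
\begin{equation}\label{top}
\sum_{j\leq k}\log\big(1+2R+s_j(X)\big)\leq C\kappa k\log(2n/k).
\end{equation}
In this subsection $X$ is non-random. We use $\kappa$ only through \eqref{top}, so all statements also hold for the transpose $X^T$.

A matrix $Y$ with $m$ columns is given $m$ singular values, and $\vol Y$ is their product. Let $N_t(Y)$ be the number of them that are at most $e^{-t}$. Let $\Lambda_k(Y)$ be the sum of $\log_+(1/s)$ over the $k$ smallest ones, and $\Lambda(Y)$ the sum over all. Then $tN_t\leq\Lambda$. Also, $\Lambda_k(Y)$ is the maximum of $-\log\vol(YV)$ over matrices $V$ with at most $k$ orthonormal columns. Hence, for any matrix $T$,
\begin{equation}\label{mult}
\Lambda_k(Y)\leq\Lambda_k(TY)+\sum_{j\leq k}\log_+s_j(T).
\end{equation}
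We will use the following observation twice.
\begin{itemize}
\item[($*$)] Let $V$ have $3k$ orthonormal columns and $\|YV\|\leq\eta$. Let $A$ have at most $ak$ rows, all but $k$ of which satisfy $|\xi V|^2\leq\zeta$. Then $[Y;A]$ has $k$ singular values that are at most $(\eta^2+a\zeta)^{1/2}$.
\end{itemize}
Indeed, on the part of the range of $V$ killed by the $k$ exceptional rows, $A$ has squared Hilbert--Schmidt norm at most $ak\zeta$. So at most $k$ of its singular values there exceed $(a\zeta)^{1/2}$.

For fixed $A$, the Cauchy--Binet formula shows that $\log\vol[X-z;A]$ is the logarithm of the norm of a polynomial map of $z$. It is therefore subharmonic. It equals $n\log|z|+o(1)$ at infinity, and so it has the form
\begin{equation}\label{riesz}
\log\vol[X-z;A]=\int\log|z-\lambda|\,d\omega(\lambda),\qquad\omega\geq0,\quad\omega(\C)=n.
\end{equation}

\begin{lemma}\label{monic}
For a subspace $F$ of dimension $m$, the function $\Lambda((X-z)|_F)$ has norm at most $C\kappa m\log(2n/m)$ in $L^2(\{|z|\leq2R\})$.
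\end{lemma}

\begin{proof}
Let $A$ be the compression of $X$ to $F$, with eigenvalues $\lambda_j$. Then
$$
\Lambda((X-z)|_F)\leq\Lambda(A-z)\leq\sum_j\log_+s_j(A-z)+\sum_j\log_+\frac1{|z-\lambda_j|}.
$$
Use \eqref{top} for the first sum. Each term of the second has bounded norm.
\end{proof}

\begin{lemma}\label{pin}
Let $B\subset[n]$, $\beta\leq1$, $1\leq k\leq\beta n$ and $\gamma=(k/(\beta n))^{1/3}$. Let $I$ contain each index outside $B$ independently with probability $\beta$. Then
$$
\E\int_D\Lambda_k([X-z;E_I])\,dz\leq C\kappa\gamma n+\max_{B'}\int_D\Lambda_k((X-z)_{\cdot B'})\,dz,
$$
where $B'\supset B$ and $|B'\setminus B|\leq\gamma n$. If $B=\emptyset$, the right-hand side is at most $C\kappa\gamma^{1/2}n$.
\end{lemma}

\begin{proof}
Put $Y=[X-z;E_I]$, $u_I=\log\vol Y$, $G=(Y^*Y)^{-1}$ and $h_i=\frac12\log(1+G_{ii})$. As $u_I$ is submodular in $I$,
$$
\sum_{i\in I}(u_I-u_{I\setminus i})\leq u_I-u_\emptyset\leq n+\Lambda(X-z),\qquad h_i\leq u_{I\cup i}-u_{I\setminus i}.
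$$
The last difference is independent of the event $i\in I$. So $h=\sum_{i\notin B}\int_{D'}h_i$ satisfies $\E h\leq C\kappa n/\beta$, by Lemma~\ref{monic}. Let $B'$ consist of $B$ and the indices with $\int_{D'}h_i>h/(\gamma n)$, and let $U$ be its complement.

Let $\bar u_I(z)$ be the mean of $u_I$ on the disc of radius $\rho=\gamma^{1/2}/(2R)$ about $z\in D$. For $S\subset U$ with $|S|\leq k$, apply the sub-mean value inequality to $\log\vol[Y;E_S]=u_I+\frac12\log\det(1+G_{SS})$, and then Hadamard's inequality. This gives
$$
\tfrac12\log\det(1+G_{SS}(z))\leq\bar u_I(z)-u_I(z)+\frac{kh}{\gamma n\pi\rho^2}=:g(z).
$$
By \eqref{riesz}, $\int(\bar u_I-u_I)\leq C\rho^2n$. Hence $\E\int_Dg\leq C\kappa\gamma n$.

The product of the $j$ largest eigenvalues of $1+G_{UU}$ is at most the sum of its principal minors of order $j$. This product bounds $\vol([Y;E_U]V)^2/\vol(YV)^2$ when $V$ has $j$ columns. Therefore
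$$
\Lambda_k(Y)\leq g+k\log(en/k)+\Lambda_k([X-z;E_U]).
$$
Row operations with $E_U$ clear the columns $U$ of $X-z$. By \eqref{mult} and \eqref{top}, the last term is thus at most $\Lambda_k((X-z)_{\cdot B'})+C\kappa k\log(2n/k)$. Finally $k\log(en/k)\leq C\gamma n$, since $k/n\leq\gamma^3$. The case $B=\emptyset$ follows from Lemma~\ref{monic}.
\end{proof}

A partition $(Z,S)$ of $[n]$ is a \emph{$\delta$-cut} if at most $\delta n$ singular values of $X_{ZS}$ exceed $\delta$. A set $H$ is \emph{$(L,\delta)$-cyclic} if $|H|\geq n/L$ and $N_s(X_{HH})\leq Ln/s$ for $1\leq s\leq1/\delta$. Now consider a sequence of matrices with bounded $\kappa$, indexed by infinitely many $n$. A \emph{cut} is a sequence of $\delta_n$-cuts, and a \emph{cyclic set} is a sequence of $(L,\delta_n)$-cyclic sets, where $\delta_n\to0$ and $L$ is fixed.

\begin{lemma}\label{cyc}
For such a sequence the following hold.
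\begin{enumerate}
\item[(i)] If $(Z,S)$ is a cut and $H$ is cyclic, then each of $H\cap Z$ and $H\cap S$ is cyclic, provided that its size is at least a constant times $n$.
\item[(ii)] Suppose that $B\subset[n]$ contains no cyclic set along any subsequence. If $F\supset\C^B$, $\dim F=|B|+o(n)$ and $k=o(n)$, then $\int_D\Lambda_k((X-z)|_F)\,dz=o(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Up to errors of rank $o(n)$ and of norm $o(1)$, the matrix $X_{HH}$ is block triangular. A diagonal block of a block triangular matrix has no more singular values below a given level than the whole matrix.

(ii) Let $m=\dim F$. By Lemma~\ref{monic} we may assume $m>k$. Let $A$ be the compression of $X$ to $F$, in an orthonormal basis that extends the standard basis of $\C^B$. By \eqref{top},
$$
\Lambda_k((X-z)|_F)\leq\log\prod_{j\leq m-k}s_j(A-z)-\log|\det(A-z)|+o(n).
$$
The product is at most $e^{o(n)}$ times the largest modulus of a minor of $A-z$ of order $m-k$. Such a minor is a sum of terms $\pm z^{m-k-r}\det A_{IJ}$, where $|I|=|J|=r$ and $|I\setminus J|\leq k$. There are at most $\binom nr$ terms for each $r$.

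Fix $\alpha>0$ and $L$. For large $n$, every term with $r\geq\alpha n$ has $|\det A_{IJ}|\leq e^{-Ln}$. Otherwise $\Lambda(A_{IJ})=O(n)$ along a subsequence, and deleting $o(n)$ rows and columns shows that $I\cap J\cap B$ is cyclic. By \eqref{top}, the terms with $r<\alpha n$ add up to at most $|z|^m\exp(O(n\alpha\log(2/\alpha))+o(n))$. Taking $L$ large and $\alpha$ small, we see that the product is at most $|z|^me^{o(n)}$ on $D$. Finally, $\int_D\log|\det(A-z)|\geq m\int_D\log|z|$ by Jensen's formula.
\end{proof}

\subsection{Two properties of matrices with i.i.d.\ rows}\label{iid}

The first property is an analogue of the uniqueness of the giant component in a random graph. It fails in Example~\ref{perm}.

\begin{proposition}\label{uniq}
Let $L$ be fixed and $\delta_n\to0$. With probability tending to one, $X$ has no $\delta_n$-cut $(Z,S)$ with $(L,\delta_n)$-cyclic sets $H_1\subset Z$ and $H_2\subset S$.
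\end{proposition}

\begin{proof}
Suppose that such sets exist with probability bounded below. We pass to subsequences freely. All $o(n)$ bounds below are non-random and hold with probability tending to one.

\emph{Step 1: removing a part of low rank.} Put $\hat x=x/\max(1,|x|)$. The matrix $\E\hat x^*\hat x$ has trace at most one. We may assume that the sum of its $\alpha n$ largest eigenvalues has a limit $g(\alpha)$ for each $\alpha>0$. Choose $r=o(n)$ such that the sum of the $r$ largest tends to $g(0+)$. Let $y$ be $\hat x$ with these $r$ eigendirections projected out, and $\Sigma=\E y^*y$. Then
\begin{equation}\label{flat}
\lim_{\alpha\downarrow0}\limsup_n\sum_{j\leq\alpha n}s_j(\Sigma)=0.
\end{equation}
Let $Y$ be the matrix with the corresponding rows $y_i$. Split $Y=Y'+Y''$ according to whether the eigenvalues of $\Sigma$ are at most $a/n$ or larger. Then $\E\|Y'^*Y'\|_{HS}^2\leq(1+a)n$, and $\limsup_n\E\|Y''\|_{HS}^2/n$ is small for large $a$, by \eqref{flat}. It follows that the squares of the $\delta_nn+r$ largest singular values of $Y$ add up to $o(n)$.

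Now $Y$ arises from $X$ by shrinking rows and by a change of rank at most $r$. So $\|Y_{ZS}\|^2_{HS}=o(n)$. For $H=H_1,H_2$ we also have
$$
N_{2s}(Y_{HH})\leq N_s(X_{HH})+r+\#\{i:|x_i|>e^s\}.
$$
Hence, for any given sequence tending to zero, only $o(n)$ singular values of $Y_{HH}$ lie below it. The same then holds for the norms of its rows and of its columns.

\emph{Step 2: a random graph.} Let $\Ncal^\ell=\{j:\tau_j\leq\ell|y(j)|^2\}$, where $y(j)$ are the coordinates of $y$ and $\tau_j$ are independent standard exponential variables. We may assume that $\E\min(|\Ncal^\ell|,d)$ converges for all integers $\ell,d$. The limits increase with $\ell$. So, if $\ell_n\to\infty$ slowly enough, the set $\Ncal=\Ncal^{\ell_n}$ satisfies
\begin{equation}\label{stab}
\lim_{\ell\to\infty}\limsup_n\P(|\Ncal^\ell|<d,\ \Ncal^\ell\neq\Ncal)=0\qquad\text{for each }d,
\end{equation}
and $|\Ncal|$ converges in law to a variable $\chi\in\{0,1,\dots,\infty\}$. The law of $\chi$ does not depend on the choice of $\ell_n$.

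Give each vertex $i$ the out-neighborhood $\Ncal_i$ built in this way from $y_i$. These sets are i.i.d. For slowly growing $\ell_n$, Step~1 shows that there are $o(n)$ edges from $Z$ to $S$. It also shows, for $H=H_1,H_2$, that all but $o(n)$ vertices of $H$ have an edge into $H$ and an edge from $H$.

Put $\Gamma(A)=\{i:\Ncal_i\cap A\neq\emptyset\}$. Let $A_1$ be the smallest set that contains $H_2$ and $\Gamma(A_1)\cap S$. Let $A_2$ be the smallest set that contains $A_1$, $H_1$ and $\Gamma(A_2)$. Then
\begin{equation}\label{fix}
|A_j\triangle\Gamma(A_j)|=o(n),\qquad|A_1|\geq n/L,\qquad|A_2|\geq|A_1|+n/L.
\end{equation}

\emph{Step 3: the case $\P(\chi\geq2)>0$.} Put $q(A)=\P(\Ncal\cap A\neq\emptyset)$ and $\bar q(\alpha)=1-\E(1-\alpha)^\chi$. We claim that, for fixed $\theta>0$ and uniformly in $\alpha\geq1/L$, all but a fraction $e^{-cn}$ of the sets of size $\alpha n$ satisfy $|q(A)-\bar q(\alpha)|\leq\theta$.

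Choose $d$ with $(1-1/L)^d\leq\theta/8$. Let $q^-(A)$ be the probability that $\Ncal^\ell$ meets $A$, and $q^+(A)$ the probability that it meets $A$ or has at least $d$ elements. By \eqref{stab}, $q^-\leq q\leq q^++\theta/8$ for a large fixed $\ell$. Let $A$ contain each index independently with probability $\alpha$. The means of $q^\pm(A)$ differ by at most $\theta/8$, and the mean of $q(A)$ is $\bar q(\alpha)+o(1)$. The index $j$ changes $q^\pm$ by at most $\ell\Sigma_{jj}$. By \eqref{flat}, the indices with $\Sigma_{jj}>a/n$ together change it by at most $\theta/8$ if $a$ is large. For the others, the squared changes add up to at most $\ell^2a/n$. McDiarmid's inequality proves the claim, since conditioning on $|A|=\alpha n$ costs a factor of at most $n+1$.

For fixed $A$, the set $\Gamma(A)$ contains each index independently with probability $q(A)$. So, for $|A|=\alpha n$,
$$
\P\big(|A\triangle\Gamma(A)|=o(n)\big)\leq e^{o(n)}\binom n{\alpha n}^{-1}\P\big(|\Gamma(A)|=\alpha n+o(n)\big).
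$$
By the claim, the sum over $A$ is exponentially small if $|\bar q(\alpha)-\alpha|\geq2\theta$. Hence both densities $\alpha=|A_j|/n$ satisfy $|\bar q(\alpha)-\alpha|<2\theta$. But $\bar q(\alpha)/\alpha=\E\sum_{j<\chi}(1-\alpha)^j$ is continuous and strictly decreasing on $[1/L,1]$. For small $\theta$ this contradicts \eqref{fix}.

\emph{Step 4: the case $\chi\leq1$.} We may take $\ell_n$ so slow that $\ell_n^2\P(|\Ncal|\geq2)\to0$. Then only $o(n)$ edges leave vertices of out-degree at least two. Let $f(H)$ be the union of those $\Ncal_i$, $i\in H$, that are singletons. By Step~2, $|f(H_1)\triangle H_1|=o(n)$. For fixed $H$ of size $m$, the set $f(H)$ has the law of $f([m])$. So the expected number of $H$ of size $m$ with $|f(H)\triangle H|=o(n)$ is at most $e^{o(n)}\P(|f([m])|\geq m-o(n))$. By concavity, $\E|f([m])|\leq n(1-(1-1/n)^m)\leq m-cn$ for $m\geq n/L$. McDiarmid's inequality makes the expected number exponentially small, a contradiction.
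\end{proof}

Call a sequence of matrices \emph{indecomposable} if no subsequence has a cut with cyclic sets in both parts. Given events of probability at least $\lambda>0$, one for each $n$, we can choose realizations in them that form an indecomposable sequence. Indeed, for each integer $L$, Proposition~\ref{uniq} gives a fixed $\delta(L)>0$ such that the event excluded there, with $\delta(L)$ in place of $\delta_n$, has probability below $\lambda2^{-L-1}$ for large $n$. We avoid the first $L_n$ of these events, with $L_n\to\infty$ slowly.

The second property says that redundant rows cannot match many distinct values by chance.

\begin{lemma}\label{match}
For $\delta>0$ and $M\geq1$ there is $\theta=\theta(\delta,M)>0$ with the following property. For all $h,L\geq1$ there are $\tau>0$ and $n_0$ such that, for $n\geq n_0$ and fixed $z_1,\dots,z_h\in D'$, the event below has probability at most $e^{-n}$.

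We have $\kappa\leq L$, and there are a partition $[n]=Z_1\cup\dots\cup Z_M\cup S$, a set $J\subset S$ of size $\lfloor\delta n\rfloor$, and vectors $w_1,\dots,w_h$ such that:
\begin{enumerate}
\item[(a)] $\Lambda((X-z_a)_{J^cS})\leq Ln$ for each $a$;
\item[(b)] $|(X-z_a)w_a|^2+\mathrm{dist}(w_a,F)^2\leq\tau n$ for each $a$, where $F$ is the space of vectors that are constant on each $Z_j$;
\item[(c)] $y=\mathrm{Re}\sum_az_aw_a$ has $|y_l-y_{l'}|\leq1$ for at most $\theta|J|^2$ pairs $(l,l')\in J^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix the partition and $J$, in one of at most $(M+2)^n$ ways, and put $m=|J|$. Condition (a) and the bound $\kappa\leq L$ are unchanged when the rows in $J$ are permuted. So we may fix a matrix $X$ that satisfies them, and bound the probability that (b) and (c) can be met after a uniform permutation $\pi$ of these rows.

Let $\epsilon>0$ be small and let $z$ be one of the $z_a$. The seminorm $q$ given by
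$$
q(w)^2=|((X-z)w)_{J^c}|^2+\mathrm{dist}(w,F)^2
$$
does not involve the rows in $J$. Write $w=w'+w''$, with $w'$ supported on $S$ and $w''$ off $S$. Require that $w''\perp F$, that $w'$ be orthogonal to the right singular vectors of $(X-z)_{J^cS}$ with singular value at most $e^{-L/\epsilon}$, and that $w'$ and $w''$ be orthogonal to the first $\lfloor\epsilon n\rfloor$ right singular vectors of $X$. This defines a subspace of codimension at most $3\epsilon n+M$ on which $|w|+|Xw|\leq C_\epsilon q(w)$. Take a $q$-orthogonal complement. Its image under $w\mapsto(zw_J,(Xw)_J)$ is a subspace within distance $C_\epsilon q(w)$ of the image of any $w$.

Adding these subspaces over $a$ and taking real parts gives a subspace $W\subset\R^J\times\R^J$ of dimension at most $7h\epsilon n$ that does not depend on $\pi$. If (b) holds for the permuted matrix, there is $(v,v')\in W$ with
$$
\sum_{l\in J}\big(|v_l-y_l|^2+|v'_{\pi(l)}-y_l|^2\big)\leq C_\epsilon h^2\tau n.
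$$

Let $M'$ be a large integer and $\theta=(10M'^2)^{-2}$. By (c), no interval of length one contains more than $\sqrt\theta\,m$ of the $y_l$, $l\in J$. Cut the line at their $M'$-quantiles, and color $J$ twice: by the interval that contains $v_l$, and by the one that contains $v'_l$. If $\tau$ is small, every class of the second coloring has size at most $2m/M'$, and the first color of $l$ equals the second color of $\pi(l)$ for at least $m/2$ indices $l$. For two fixed colorings, this has probability at most $2^m(4/M')^{m/2}$.

The sets $\{l:v_l>s\}$ with $(v,v')\in W$ and $s\in\R$ form a class of VC dimension at most $\dim W+1$, and the same holds for $v'$. By the Sauer--Shelah lemma, there are at most $e^n$ pairs of colorings if $\epsilon$ is small in terms of $h$ and $M'$. The total probability is then at most $(2e(M+2))^n(4/M')^{m/2}$. Choose $M'$ in terms of $\delta$ and $M$ to make this at most $e^{-n}$. Then choose $\epsilon$, and finally $\tau$.
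\end{proof}

\subsection{A single scale}\label{single}

Let $t=t_n\to\infty$ and $\eta=e^{-t}$. Put
$$
Q(z)=(X-z)^*(X-z)+\eta^2,\qquad u=\tfrac12\log\det Q,
$$
and define $Q_i$ and $u_i$ in the same way with the $i$-th row of $X-z$ omitted. The functions $u$ and $u_i$ are subharmonic, and $u_i\leq u$. We treat two situations together. In both, $L$ is fixed.
\begin{enumerate}
\item[(I)] $\Delta=\{z\}$ for a non-random $z\in D$, and $b=u(z)$. The event $\Omega$ is that $\kappa\leq L$ and $\Lambda(X-z)\leq Ln$.
\item[(II)] $\Delta$ is a fixed closed disc of radius $\rho$ with $6\Delta\subset D'$, and $b$ is non-random. The event $\Omega$ is that $\kappa\leq L$ and $u\leq b$ on $6\Delta$.
\end{enumerate}
Here $a\Delta$ is the concentric dilate, so $a\Delta=\Delta$ in (I). For row vectors $\xi$ define
$$
\|\xi\|_z=\eta\,e^{u(z)-b}\big(\xi Q(z)^{-1}\xi^*\big)^{1/2},\qquad\text{and put}\quad T=\big\{i:\max_\Delta u_i\geq b-t/20\big\}.
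$$
On $\Omega$ we have $\|\xi\|_z\leq|\xi|$ for $z\in6\Delta$. Let the columns of $V$ and $U$ be the right and left singular vectors of $X-z$ with singular values at most $\eta$. Then
\begin{equation}\label{lev}
|\xi V|\leq\sqrt2\,e^{b-u(z)}\|\xi\|_z,\qquad|e_iU|\leq\sqrt2\,e^{u_i(z)-u(z)}.
\end{equation}
The second bound holds because $e^{2u_i-2u}$ is the $i$-th diagonal entry of $\eta^2((X-z)(X-z)^*+\eta^2)^{-1}$.

\begin{lemma}\label{cut}
For each $\delta\in(0,1)$ there is $M$ such that the following holds on $\Omega$, outside an event of probability $\delta+o(1)$, uniformly in $z$ in case (I). There are a $\delta$-cut $(Z,S)$ with $|T\setminus Z|\leq\delta n$ and at most $M$ indices, called centers, such that each $l\in Z$ has a center $l'$ with $\|e_l-e_{l'}\|_z\leq\eta^{1/5}$ for all $z\in\Delta$.
\end{lemma}

\begin{proof}
\emph{Step 1: most of $T$ lies in large clusters.} Let $u_i^x$ be $u$ with $x_i$ replaced by $x$. With $\xi=x-ze_i$ we have $e^{2u_i^x-2u_i}=1+\xi Q_i^{-1}\xi^*$. Define
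$$
A_i=\{x:u_i^x(z)\leq u_i(z)+t/20\}\ \text{ in (I)},\qquad A_i=\{x:u^x_i\leq b\text{ on }6\Delta\}\ \text{ in (II)}.
$$
This set depends only on the rows other than $x_i$. On $\Omega$, each $i\in T$ has $x_i\in A_i$, and we claim that
\begin{equation}\label{atom}
\|x-ze_i\|_z\leq\eta^{2/3}\qquad\text{for all $x\in A_i$ and $z\in2\Delta$.}
\end{equation}
In (I) this follows from $Q\geq Q_i$. In (II) the same inequality gives
$$
\log\|x-ze_i\|_z\leq-t+b-u_i(z)\qquad\text{on }6\Delta.
$$
The left-hand side is subharmonic, because $(\xi Q^{-1}\xi^*)\det Q$ is the sum of the squared moduli of the maximal minors of $[X-z;\eta;\xi]$ that use the row $\xi$. The function $b-u_i$ is nonnegative and superharmonic, and it is at most $t/20$ at some $z_0\in\Delta$. So its mean on the disc of radius $5\rho$ about $z_0$ is at most $t/20$. Its mean on the disc of radius $2\rho$ about any $z\in2\Delta$ is then at most $(25/4)t/20<t/3$. This proves \eqref{atom}.

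Put $\epsilon=\delta^2/2$, and let $\P_x$ refer to an independent copy of $x$. The expected number of $i$ with $x_i\in A_i$ and $\P_x(A_i)\leq\epsilon$ is at most $\epsilon n$. With probability at least $1-\delta$ there are thus at most $\delta n/2$ of them. Among the other $i\in T$, a maximal disjoint family of sets $A_i$ has fewer than $1/\epsilon$ members. Group these indices according to a member that $A_i$ meets. By \eqref{atom}, two indices in one group satisfy $\|e_i-e_{i'}\|_z\leq\eta^{1/2}$ on $2\Delta$. Altogether, all but $\delta n$ indices of $T$ lie in groups of size at least $\epsilon^2n$.

\emph{Step 2: the choice of $Z$.} Let $j_*=\lceil2/\delta\rceil$. For $0\leq j\leq j_*$ put
$$
\Delta_j=(2-j/j_*)\Delta,\qquad r_j=\eta^{1/2-j/(4j_*)},\qquad d_j(l,l')=\max_{z\in\Delta_j}\|e_l-e_{l'}\|_z.
$$
Let $M_0=\lceil\epsilon^{-2}\rceil$, $\theta_j=\theta(\delta/2,M_j)$ and $M_{j+1}=M_j+\lceil100/(\delta\theta_j)\rceil$. Let $Z^j$ be the set of $l$ such that $d_j(l,l')\leq r_j$ for at least $n/M_j$ indices $l'$. These sets increase, and $|T\setminus Z^0|\leq\delta n$. Choose $j<j_*$ with $|Z^{j+1}\setminus Z^j|\leq\delta n/2$, and put $Z=Z^j$, $S=Z^c$. A maximal subset of $Z$ with mutual $d_j$-distances above $2r_j$ has at most $M_j$ points. We take these as centers, and split $Z$ into classes accordingly. It remains to show that $(Z,S)$ is a $\delta$-cut, outside an event of probability $o(1)$.

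\emph{Step 3: redundant rows.} Suppose that it is not. By Cauchy--Binet, there are $J'\subset Z$ and $J''\subset S$ of size $\lceil\delta n\rceil$ with $|\det X_{J'J''}|\geq e^{-Cn}$.

In (II), the minor of $X-z$ with rows $J'\cup(S\setminus J'')$ and columns $S$ equals $\pm\det X_{J'J''}$ times a monic polynomial in $z$. Given $c_0>0$, its modulus is therefore at least $e^{-Cn}$ outside a set $\mathcal E$ of area $c_0$.

In (I), the restriction of $(X-z)_{\cdot S}$ to the kernel of $X_{J'S}$ has volume at least $e^{-Ln}$. By Cauchy--Binet, we can add $|S|-|J'|$ rows to $J'$ to get a minor of $(X-z)_{\cdot S}$ of modulus at least $e^{-Cn}$. In this case, redefine $J''$ as the set of rows in $S$ that are not used. Again $|J''|\geq\delta n$.

In both cases choose $J\subset J''\setminus Z^{j+1}$ of size $\lfloor\delta n/2\rfloor$. By \eqref{top}, $\Lambda((X-z)_{J^cS})\leq Cn$, where $z\notin\mathcal E$ in (II). Since $J$ avoids $Z^{j+1}$, all but $\theta_j|J|^2/30$ pairs in $J$ have $d_{j+1}(l,l')>r_{j+1}$. We call these pairs far.

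\emph{Step 4: the vectors.} Put $r=(r_jr_{j+1})^{1/2}$. In (II), for a far pair, $\log\|e_l-e_{l'}\|_z$ is subharmonic, at most $\log\sqrt2$, and above $\log r_{j+1}$ at a point of $\Delta_{j+1}$. By the sub-mean value inequality, it exceeds $\log r$ on a fraction at least $1/(8j_*)$ of the disc of radius $\rho/j_*$ about that point. This disc lies in $\Delta_j$. Take $c_0=\pi\rho^2/(16j_*^3)$, and draw $z_1,\dots,z_h$ independently and uniformly from $\Delta_j\setminus\mathcal E$. For a large constant $h$, each far pair has $\max_a\|e_l-e_{l'}\|_{z_a}\geq r$ with probability at least $1-\theta_j/30$. In (I), take $h=1$ and $z_1=z$.

With independent standard complex Gaussian vectors $g_a$, put
$$
w_a=(rr_j)^{-1/2}\,\eta\,e^{u(z_a)-b}Q(z_a)^{-1/2}g_a.
$$
Then $\xi w_a$ has variance $\|\xi\|^2_{z_a}/(rr_j)$, and $\E|(X-z_a)w_a|^2\leq n\eta$. Since $r/r_j\to\infty$, conditions (b) and (c) of Lemma~\ref{match}, with parameters $\delta/2$ and $M_j$, hold with probability at least $1/2$ over the $z_a$ and $g_a$.

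In (I), the event of Lemma~\ref{match} therefore occurs for $z$. In (II), it occurs for a set of tuples $(z_1,\dots,z_h)$ whose Lebesgue measure is bounded below. By that lemma, and by Fubini's theorem in (II), this has probability $o(1)$.
\end{proof}

\begin{proposition}\label{scale}
Let $X$ have i.i.d.\ rows satisfying \eqref{mom}.
\begin{enumerate}
\item[(i)] If $t\to\infty$ and $t=o(n)$, then $t\,\E\int_DN_t(X-z)\,dz=o(n)$.
\item[(ii)] For fixed $\epsilon>0$, the expected area of $\{z\in D:s_n(X-z)\leq e^{-\epsilon n}\}$ tends to zero.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Suppose not. By Lemma~\ref{monic}, $\Lambda(X-z)/n$ is bounded in $L^2(\P\otimes dz)$. Along a subsequence there are thus $\lambda,L>0$ such that, with $k=\lfloor\lambda n/t\rfloor\to\infty$, both $N_t(X-z)\geq4k$ and the event $\Omega$ of case (I) hold on a set of $(\P\otimes dz)$-measure at least $\lambda$. Apply Lemma~\ref{cut} with $\delta\to0$ so slowly that $M\leq k$. We obtain an indecomposable sequence of realizations with $\kappa\leq L$, and sets $G\subset D$ of area at least $c$, such that each $z\in G$ has $N_t(X-z)\geq4k$ and a cut $(Z(z),S(z))$ as in that lemma.

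By Lemma~\ref{cyc}(ii) with $B=[n]$, some subsequence has a cyclic set $H$. Pass to a further subsequence and to a subset of $G$ of at least half the area. We may then assume that $|H\setminus W(z)|\geq|H|/2$ on $G$, where either $W(z)=S(z)$ throughout or $W(z)=Z(z)$ throughout.

In the first case put $A=X$, and let the $3k$ orthonormal columns of $V(z)$ lie in the range of $V$ and vanish at the centers. In the second put $A=X^T$, and take $3k$ columns of $\bar U$. By \eqref{lev}, in both cases $\|(A-z)V(z)\|\leq\eta$, and
\begin{equation}\label{small}
|e_iV(z)|^2\leq2\eta^{1/10}
\end{equation}
for all but $o(n)$ indices $i\notin W(z)$.

Let $f_i$ be the fraction of $z\in G$ with $i\in W(z)$. Along a subsequence, the empirical law of the $f_i$ converges. Let $B=\{i:f_i>\theta_n\}$, with $\theta_n\to0$ so slowly that
$$
\lim_{\theta\downarrow0}\limsup_n n^{-1}\#\{i\in B:f_i<\theta\}=0.
$$
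Then $B$ contains no cyclic set $H'$ along any subsequence. Otherwise $\sum_{i\in H'}f_i\geq cn$, so $|H'\cap W(z)|\geq cn$ for some $z=z_n\in G$. By Lemma~\ref{cyc}(i), $H'\cap W(z)$ and $H\setminus W(z)$ would be cyclic sets on opposite sides of a cut.

Take $I$ as in Lemma~\ref{pin}, with $\beta=k/(\gamma^3n)$ and $\gamma\to0$ slowly. Lemmas~\ref{pin} and~\ref{cyc}(ii) give
\begin{equation}\label{contra}
\E\int_D\Lambda_k([A-z;E_I])\,dz=o(n).
\end{equation}
On the other hand, the number of $i\notin B$ that violate \eqref{small} is $o(n)$ on average over $G$. If $\gamma$ decreases slowly enough, then with probability tending to one, over $I$ and a uniform $z\in G$, the set $I$ contains at most $k$ of them and $|I|\leq ke^{t/100}$. In that case ($*$) gives $\Lambda_k([A-z;E_I])\geq kt/25\geq cn$. This contradicts \eqref{contra}.

(ii) Suppose not, and put $t=\epsilon n$. By \eqref{riesz},
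$$
\max_{|z'-z|\leq7\rho}u(z')-u(z)\leq\int\log\Big(1+\frac{7\rho}{|z-\lambda|}\Big)d\omega(\lambda),
$$
and the right-hand side has integral at most $C\rho n$ over $D$. For small fixed $\rho$, it is thus at most $t/80$ outside a set of arbitrarily small area. By Lemma~\ref{monic} and \eqref{top}, $|u(z)|\leq Ln$ and $\kappa\leq L$ outside a set of small $(\P\otimes dz)$-measure, if $L$ is large. Cover $D$ by finitely many discs of radius $\rho$, and round $u(z)+t/80$ up to a multiple $b$ of $t/80$. The number of choices is bounded. So, along a subsequence, there are non-random $\Delta$ and $b$ such that, with probability at least $c$, the event $\Omega$ of case (II) holds and
$$
G=\{z\in\Delta\cap D:\ s_n(X-z)\leq\eta,\ u(z)\geq b-t/40\}
$$
has area at least $c$. Apply Lemma~\ref{cut} with $\delta\to0$ so slowly that $M=o(n)$, and choose an indecomposable sequence of realizations.

Let $z\in G$. By \eqref{lev}, the last right singular vector of $X-z$ is within $\eta^{1/6}$ of the space $F$ of vectors that are constant on each class of $Z$. The last left singular vector is within $\eta^{1/45}$ of $F'=\C^{Z\cup T}$. As $\|X\|$ grows at most polynomially, both $\Lambda_1((X-z)|_F)$ and $\Lambda_1((X^T-z)|_{F'})$ are at least $t/50$ on $G$. Now $F\supset\C^S$ and $F'\supset\C^Z$, each with $o(n)$ extra dimensions. By Lemma~\ref{cyc}(ii), applied twice, both $S$ and $Z$ contain cyclic sets along a subsequence. This is a contradiction.
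\end{proof}

\subsection{Summing over the scales}\label{chain}

There are about $\log n$ dyadic values of $t$, and Proposition~\ref{scale} gives no rate. To pass between them, we empty some rows and fill them in again. Let $X^\epsilon$ be $X$ with each row replaced by zero independently with probability $\epsilon$. It again has i.i.d.\ rows satisfying \eqref{mom}. In this subsection, $z$ is uniform on $D$ and is included in $\E$ and $\P$. For $1\leq t\leq\infty$ put
$$
\Phi_t(\epsilon)=\frac1n\,\E\sum_j\log\max\big(s_j(X^\epsilon-z),e^{-t}\big).
$$
By \eqref{top} and Lemma~\ref{monic}, $|\Phi_t|\leq C$ and $\E N_t\leq Cn/t$. With $\eta=e^{-t}$ we have
\begin{equation}\label{smooth}
0\leq\tfrac12\log(s^2+\eta^2)-\log\max(s,\eta)\leq1\{s\leq\sqrt\eta\}+\eta.
\end{equation}
So $\Phi_t$ changes by at most $C/t$ if it is defined with $\frac12\log(s^2+\eta^2)$ instead.

\begin{lemma}\label{step}
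There is a constant $w_*$, depending only on $p$, $K$ and $R$, with the following property. Let $w_*\leq w\leq\min(t,n/t)$ and $\bar\epsilon=w^{1/4}/t$. Then:
\begin{enumerate}
\item[(i)] $\Phi_t(\epsilon')\geq\Phi_t(\epsilon)-Cw^{-1/4}$ whenever $0\leq\epsilon'\leq\epsilon\leq3\bar\epsilon$;
\item[(ii)] $\Phi_{2t}(\epsilon)\geq\Phi_t(\epsilon)-w^{-1/1000}$ for some $\epsilon\in[2\bar\epsilon/3,\bar\epsilon]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J$ be the set of emptied rows and $Y=X^\epsilon-z$. Let $m=\lceil(n/t)^{1/2}\rceil$, and let $A$ consist of $a$ further independent copies of $x$, where $a$ is uniform on $\{0,\dots,m-1\}$. Put
$$
Q=Y^*Y+A^*A+\eta^2,\qquad\Psi(\epsilon)=\frac1{2n}\E\log\det Q.
$$
Each row of $A$ adds at most $Ct$ to $\E\log\det Q$. So $|\Psi-\Phi_t|\leq Cmt/n+C/t\leq Cw^{-1/2}$.

For $i\in J$, the $i$-th row of $Y$ is $y=-ze_i$. With one more copy $x$, put
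$$
\ell=xQ^{-1}x^*,\qquad\sigma_i=xQ^{-1}y^*,\qquad q_i=1-yQ^{-1}y^*\in\Big[\frac{\eta^2}{\eta^2+R^2},1\Big].
$$
Filling row $i$ with $x$ adds $x^*x+x^*y+y^*x$ to $Q$. This multiplies $\det Q$ by
$$
r_i=|1+\sigma_i|^2+\ell q_i.
$$
Appending $x$ to $A$ instead changes $q_i$ to $q_i'=q_i+|\sigma_i|^2/(1+\ell)$. If $r_i\leq1/16$, then $\ell\geq|\sigma_i|^2\geq9/16$, and so $q_i'/q_i\geq1/(6\ell q_i)\geq1/(6r_i)$. In all cases, therefore,
$$
\log r_i\geq\log_+(\ell q_i)-\log16-\log(q_i'/q_i).
$$
The expectation of the last term telescopes when we average over $a$. Differentiating in $\epsilon$ now gives
\begin{equation}\label{drift}
-\Psi'(\epsilon)=\frac1{2\epsilon n}\E\sum_{i\in J}\log r_i\geq\frac1{2\epsilon n}\E\sum_{i\in J}\log_+(\ell q_i)-C-\frac{Ct}m.
\end{equation}
Since $\bar\epsilon(1+t/m)\leq2w^{-1/4}$, this proves (i).

For (ii), put $\lambda=w^{-1/1000}$. As $\Phi_t-\Phi_{2t}\leq t\,\E N_t(Y)/n$, we may suppose that $t\,\E N_t(Y)\geq\lambda n$ on the whole interval. We show that then
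\begin{equation}\label{gain}
\frac1{\epsilon n}\E\sum_{i\in J}\log_+(\ell q_i)\geq c\lambda^{53}t.
\end{equation}
By \eqref{drift}, $\Psi$ would change by at least $c\lambda^{53}w^{1/4}-C$ on the interval. For large $w$, this contradicts $|\Psi|\leq C$.

Put $k=\lfloor\lambda n/(8t)\rfloor\geq m$, $\gamma=\lambda^8$ and $\beta=k/(\gamma^3n)\leq\epsilon$. By Lemma~\ref{monic} and the Paley--Zygmund inequality, $\P(N_t(Y)\geq4k)\geq c\lambda^2$.

Write $J=J'\cup I$, where $J'$ and $I$ are independent Bernoulli sets and $I$ has density $\beta$. Let $X'$ be $X$ with only the rows $J'$ emptied. The matrix $[X'-z;E_I]$ is obtained from $[Y;X'_{I\cdot}]$ by row operations of bounded norm. Likewise, $[X'^T-z;E_I]$ is obtained from $[Y^T;E_I]$ by row operations with coefficients from $X'$. So \eqref{mult} and Lemma~\ref{pin}, applied with $B=\emptyset$ to $X'$ and $X'^T$, give
$$
\E\Lambda_k([Y;X'_{I\cdot}])+\E\Lambda_k([Y^T;E_I])\leq C\lambda^4n.
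$$
Hence, outside an event $\mathcal B$ of probability $C\lambda^3$, both quantities are below $kt/10$ and $|I|\leq\lambda^{-27}k$.

Condition on $z$, $J$, $Y$ and $A$, and suppose that $N_t(Y)\geq4k$. Choose $V$ with $3k$ orthonormal columns, $AV=0$ and $\|YV\|\leq\eta$. Then $\ell\geq|xV|^2/(2\eta^2)$. Consider the two conditions
\begin{equation}\label{two}
\P_x\big(|xV|^2\geq\eta^{1/2}\big)\geq\lambda^{27}/2,\qquad\#\{i\in J:q_i\geq\eta\}\geq\lambda^{24}\epsilon n/2.
\end{equation}
Suppose that the first fails. Given $I$ and $J'$, the rows of $X'_{I\cdot}$ are zero or independent copies of $x$. If $|I|\leq\lambda^{-27}k$, then with probability at least $1/2$ at most $k$ of them have $|xV|^2\geq\eta^{1/2}$, and ($*$) gives $\Lambda_k([Y;X'_{I\cdot}])\geq kt/10$. So $\mathcal B$ has conditional probability at least $1/2$.

Suppose that the second fails. The set $I$ contains each element of $J$ with conditional probability $\beta/\epsilon$. With probability at least $1/2$, it thus contains at most $k$ indices with $q_i\geq\eta$. Let $U$ consist of $3k$ left singular vectors of $Y$ with singular values at most $\eta$. Since $q_i$ only increases when $A$ is appended, we have $|e_iU|^2\leq2q_i$ as in \eqref{lev}. By ($*$) applied to $Y^T$, the event $\mathcal B$ again has conditional probability at least $1/2$.

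It follows that both conditions in \eqref{two} hold with probability at least $c\lambda^2-C\lambda^3$. When $|xV|^2\geq\eta^{1/2}$ and $q_i\geq\eta$, we have $\ell q_i\geq\eta^{-1/2}/2$. This proves \eqref{gain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ui}]
By the $L^2$ bound in Lemma~\ref{monic}, a small disc about the origin contributes little. So it suffices to show that $\Phi_t(0)-\Phi_\infty(0)\to0$ for every sequence $t\to\infty$ with $t=o(n)$.

Fix a large $W$. Put $t_j=2^jWt$ and $w_j=\min(2^jW,n/t_j)$ for $0\leq j\leq j_1$, where $j_1$ is the last index with $n/t_j\geq W$. Let $\bar\epsilon_j=w_j^{1/4}/t_j$, and let $\epsilon_j$ be given by Lemma~\ref{step}(ii). The ratios $\bar\epsilon_{j+1}/\bar\epsilon_j$ lie in $[2^{-5/4},2^{-3/4}]$, so $\epsilon_{j+1}\leq\epsilon_j\leq3\bar\epsilon_{j+1}$. Using the two parts of the lemma alternately, we get
$$
\Phi_{t_{j_1}}(0)\geq\Phi_{t_0}(\epsilon_0)-C\sum_jw_j^{-1/1000}\geq\Phi_{t_0}(\epsilon_0)-CW^{-1/1000}.
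$$

It remains to treat the two ends. Since $t_{j_1}>n/(2W)$, Proposition~\ref{scale}(ii) and Lemma~\ref{monic} give $\Phi_\infty(0)\geq\Phi_{t_{j_1}}(0)-o(1)$. Proposition~\ref{scale}(i), applied to $X^{\epsilon_0}$, gives
$$
\Phi_t(\epsilon_0)-\Phi_{t_0}(\epsilon_0)\leq Wt\,\E N_t(X^{\epsilon_0}-z)/n=o(1).
$$
Emptying one row changes $\E\log\det(Y^*Y+e^{-2t})$ by at most $Ct$. Hence
$$
|\Phi_t(\epsilon_0)-\Phi_t(0)|\leq C\epsilon_0t+C/t\leq CW^{-3/4}+o(1).
$$
Altogether, $\limsup_n(\Phi_t(0)-\Phi_\infty(0))\leq CW^{-1/1000}$. Now let $W\to\infty$.
\end{proof}

\subsection{The eigenvalue distribution}

\begin{proof}[Proof of Theorem~\ref{main}]
Weyl's inequality gives
\begin{equation}\label{weyl}
\E\int|\lambda|^p\,d\mu_X\leq\E\int s^p\,d\nu_X\leq K.
\end{equation}
For (i), it is therefore enough to consider smooth $f$ with compact support. For these,
\begin{equation}\label{girko}
\mu_X(f)=\frac1{2\pi}\int\nabla^2f(z)\,\nu_{X-z}(\log)\,dz.
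\end{equation}
Let $g_\eta(s)=\log\min(\max(s,\eta),1/\eta)$. By Theorem~\ref{ui} and \eqref{weyl},
\begin{equation}\label{trunc}
\lim_{\eta\downarrow0}\limsup_n\E\int_{|z|\leq R}|\nu_{X-z}(\log)-\nu_{X-z}(g_\eta)|\,dz=0.
\end{equation}
We now argue as in \citep{GL}. By interlacing, one row changes $\nu_{X-z}(g_\eta)$ by at most $2\log(1/\eta)/n$. McDiarmid's inequality shows that $\nu_{X-z}(g_\eta)-\E\nu_{X-z}(g_\eta)\to0$ in $L^1$, uniformly in $z$. With \eqref{girko} and \eqref{trunc}, this proves (i).

In (ii), $\E\nu_{X-z}(g_\eta)\to\nu_z(g_\eta)$ boundedly for almost every $z$. By \eqref{trunc}, the logarithmic potential $\E\nu_{X-z}(\log)$ of $\E\mu_X$ converges to $\nu_z(\log)$ locally in $L^1$. By \eqref{weyl}, the measures $\E\mu_X$ are tight, and every limit point has this potential. The potential determines the measure. So $\E\mu_X\to\mu$, and (i) completes the proof.
\end{proof}

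\begin{proof}[Proof of Theorem~\ref{circ}]
Fix $z$ and $\eta>0$. As \eqref{qf} holds for every sequence, it holds uniformly over $A$ of bounded norm. Taking $A$ of rank one shows that $xv\to0$ in probability, uniformly over bounded vectors $v$. Hence, uniformly in $i$ and in non-random $Q\geq\eta^2$,
$$
\E\log\big(1+(x-ze_i)Q^{-1}(x-ze_i)^*\big)=\log\big(1+n^{-1}\tr Q^{-1}+|z|^2(Q^{-1})_{ii}\big)+o(1),
$$
where \eqref{mom} supplies uniform integrability. The same holds for the rows of a matrix $G$ with independent centered complex Gaussian entries of variance $1/n$.

Replace the rows of $X$ by those of $G$, one at a time. Each replacement changes $\E\log\det((X-z)^*(X-z)+\eta^2)$ by $o(1)$, so the total change is $o(n)$. By Theorem~\ref{ui} for both matrices, together with \eqref{smooth} and \eqref{girko}, we get $\E\mu_X(f)-\E\mu_G(f)\to0$ for smooth $f$ with compact support. The circular law for $G$ (see \citep{BC}) and Theorem~\ref{main}(i) finish the proof.
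\end{proof}

\end{document}
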